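\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,hyperref}
\newcommand{\Pp}{\operatorname{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bchi}{\bm{\mathcal{X}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ag}{\operatorname{ag}}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\begin{document}

\title{Exponential Instability of the Markov Property\\ in Generative Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrimination function belongs to a Markov network classifier exactly when
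certain second order differences vanish. We determine how much of this
equivalence survives when the differences are only bounded by $\varepsilon$.
For $n$ categorical predictors, the distance to the model has order
$3^{n/2}\varepsilon$ in the worst case, and the excess error of the best Markov
classifier has order $\min\{1,3^{n/2}\varepsilon\}$. For every graph, under the
pairwise hypothesis, no method of approximation improves the worst case of
M\"obius inversion by more than a factor $3$. The instability remains
exponential for binary predictors, and it is superpolynomial for almost all
graphs.
\end{abstract}

\section{Introduction}

A Markov network classifier assumes conditional independences among the
predictors, given the class. In applications these assumptions are at best
nearly true, and one expects a nearly true model to contain a nearly optimal
classifier. We show that this can require exponential precision, and we find
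the exact exponential rate.

\cite{varando18}, extending \cite{varando15}, proved that three properties of a
function $f$ are equivalent: $f$ is induced by a $\G$-Markov classifier; its
differences $\Delta_A\Delta_Bf$ vanish across all separations of the graph
$\G$; and $f$ is a sum of functions of the cliques. As for the
Hammersley--Clifford theorem \citep{lauritzen1996}, the sum is obtained by
M\"obius inversion. For binary predictors and the graph without edges, the
equivalence has a very strong approximate form. By a theorem of
\cite{kalton83}, sharpened by \cite{feige17} among others, differences bounded
by $\varepsilon$ place $f$ within $O(\varepsilon)$ of the model, whatever the
number of predictors.

Negative results are known in other settings. The Markov property does not
imply factorization when probabilities may vanish \citep{moussouris74}, and
small pairwise conditional mutual informations do not linearly control the
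global ones \citep{kenig23}. Our hypothesis is much stronger, since it bounds
the odds ratios in every cell of a positive distribution, however unlikely the
cell. Under it every graph has a finite stability constant. We know of no
published superpolynomial lower bound for these constants.

Section~\ref{sec:generative} defines the constants. In
Section~\ref{sec:mobius} we bound the error of M\"obius inversion, and in
Section~\ref{sec:sets} we construct the sets of configurations behind the lower
bounds. In Section~\ref{sec:main} we prove that M\"obius inversion is optimal
for every graph, within a factor $3$ under the pairwise hypothesis and $2n-1$
under the global one. We deduce that the largest constant on $n$ nodes is
$\Theta(3^{n/2})$ under either hypothesis. These bounds use predictors with
many values. Section~\ref{sec:binary} treats binary predictors, where the
relevant quantity is the square root of the dimension of the model. In
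Section~\ref{sec:error} we pass from functions to classification error, and
Section~\ref{sec:conclusions} lists what remains open.

\section{Generative Classifiers}
\label{sec:generative}

Let $\bX=(X_1,\ldots,X_n)$ take values in a product
$\bchi=\mathcal X_1\times\cdots\times\mathcal X_n$ of nonempty finite sets, and
let $C\in\{-1,+1\}$ be the class. For $A\subseteq[n]$ we write $\bx_A$ and
$\bx_{-A}$ for the coordinates inside and outside $A$. The space of real
functions on $\bchi$ carries the maximum norm $\|\cdot\|$, and $\F_A$ is the
subspace of functions of $\bx_A$ alone.

A generative classifier is a distribution $\Pp$ of $(\bX,C)$ with strictly
positive density $p$. Its discrimination function is
$f_{\Pp}(\bx)=\ln p(\bx,+1)-\ln p(\bx,-1)$ and its decision is
$\sign(f_{\Pp})$, with $\sign(0)=+1$.

Let $\G$ be an undirected graph on $[n]$. A set of nodes, possibly empty, is
\emph{complete} if its elements are pairwise adjacent. The maximal complete
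sets are the \emph{cliques}, and they form the family $\Cl(\G)$. A
\emph{separated pair} $(A,B)$ consists of two disjoint nonempty sets with no
edge between them. A generative classifier is $\G$-Markov if $\bX_A$ and
$\bX_B$ are independent given $C$ and the other predictors, for every separated
pair. By Theorem~1 of \cite{varando18}, the discrimination functions of these
classifiers form the space
$$\F_\G=\sum_{K\in\Cl(\G)}\F_K .$$

Put $\Delta_A^{\bz}f(\bx)=f(\bx)-f(\bz_A,\bx_{-A})$. For a separated pair, and
with $D=[n]\setminus(A\cup B)$,
\begin{align*}
\Delta_A^{\bz}\Delta_B^{\bz}f(\bx)={}&f(\bx_A,\bx_B,\bx_D)+f(\bz_A,\bz_B,\bx_D)\\
&-f(\bz_A,\bx_B,\bx_D)-f(\bx_A,\bz_B,\bx_D).
\end{align*}
We call the four points on the right the \emph{corners} of the difference.

\begin{definition}
For $w\ge2$, the defect $\delta_w(f)$ is the maximum of
$|\Delta_A^{\bz}\Delta_B^{\bz}f(\bx)|$ over $\bx,\bz\in\bchi$ and separated
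pairs with $|A|+|B|\le w$. It is $0$ if $\G$ is complete. The stability
constants are
$$\kappa_w(\G,\bchi)=\sup\{\dist(f,\F_\G):\delta_w(f)\le1\},\qquad
\kappa_w(\G)=\sup_{\bchi}\kappa_w(\G,\bchi).$$
\end{definition}

The value $w=2$ corresponds to the pairwise Markov property and $w=n$ to the
global one, so $\kappa_n\le\kappa_w\le\kappa_2$. The defect is a seminorm that
vanishes on $\F_\G$, and therefore
\begin{equation}\label{eq:four}
\delta_w(f)\le4\dist(f,\F_\G).
\end{equation}
Composing $f$ with a map that acts separately on each coordinate does not
increase its defect.

\section{Discrimination Functions Under Approximate Independences}

\subsection{M\"obius Inversion}\label{sec:mobius}

Fix a product probability $\pi$ on $\bchi$, and let $E_A$ be the operator that
averages the coordinates in $A$ with respect to $\pi$. The operators
$$\Pi_T=\prod_{i\in T}(I-E_{\{i\}})\prod_{i\notin T}E_{\{i\}},\qquad T\subseteq[n],$$
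are projections that annihilate each other, and
$E_{-A}=\sum_{T\subseteq A}\Pi_T$. Hence
\begin{equation}\label{eq:M}
M=\sum_{T\text{ complete}}\Pi_T=\sum_{A\text{ complete}}c_AE_{-A},\qquad
c_A=\sum_{\substack{T\supseteq A\\T\text{ complete}}}(-1)^{|T\setminus A|},
\end{equation}
is a projection onto $\F_\G$. When $\pi$ is the point mass at $\bz$ we write
$M^{\bz}$. This is the M\"obius inversion used by \cite{varando18}. The
integers $c_A$ are the counting numbers of the Kikuchi approximation built on
the cliques \citep{yedidia05}, and we set
$$\lambda(\G)=\sum_{A\text{ complete}}|c_A| .$$

\begin{lemma}\label{lem:proj}
For every $f$,
$$\|f-Mf\|\le\|M\|\min\Big\{(n-1)\,\delta_n(f),\ \tbinom n2\,\delta_2(f)\Big\}.$$
The operator norm $\|M\|$ is at most $\lambda(\G)$. If $\pi$ is uniform, it is
also at most $\sqrt{\dim\F_\G}$.
\end{lemma}
\begin{proof}
Let $M_j$ be the sum of the $\Pi_T$ for which $T\cap[j]$ is complete, so that
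$M_1=I$ and $M_n=M$. For any $g$ and $\bx$ we have $M_jg(\bx)=M\tilde g(\bx)$,
where $\tilde g(\by)=g(\by_{[j]},\bx_{-[j]})$. Thus $\|M_j\|\le\|M\|$. Let
$B_j$ be the set of nodes in $[j-1]$ that are not adjacent to $j$. Comparing
the coefficients of each $\Pi_T$ gives
$$M_{j-1}-M_j=M_{j-1}(I-E_{\{j\}})(I-E_{B_j}).$$
The function $(I-E_{\{j\}})(I-E_{B_j})f$ is the $\pi$-average over $\bz$ of
$\Delta^{\bz}_{\{j\}}\Delta^{\bz}_{B_j}f$. Its norm is at most $\delta_n(f)$.
It is also at most $|B_j|\delta_2(f)$, because the coordinates in $B_j$ can be
changed one at a time. Summing over $j$ proves the inequality.

Equation~\eqref{eq:M} gives $\|M\|\le\lambda(\G)$. For uniform $\pi$, the
matrix $M$ is symmetric and idempotent, with trace $d=\dim\F_\G$. It commutes
with permutations of the values of each predictor, so its diagonal is constant.
Each row therefore has squared Euclidean norm $d/|\bchi|$, and $\ell_1$ norm at
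most $\sqrt d$.
\end{proof}

The worst error of M\"obius inversion is the value of a linear program that
does not involve $\bchi$. We identify subsets of $[n]$ with points of
$\{0,1\}^n$.

\begin{definition}
A set function $\psi$ is $w$-admissible if it vanishes on complete sets and
$\delta_w(\psi)\le1$. The largest value of $\psi([n])$ among such functions is
denoted by $\beta_w(\G)$.
\end{definition}

An admissible $\psi$ satisfies $M^{\mathbf 0}\psi=0$ by Equation~\eqref{eq:M}.
By Lemma~\ref{lem:proj} the admissible functions form a compact set, so the
largest value exists.

\begin{lemma}\label{lem:beta}
The number $\beta_w(\G)$ is the least constant such that
$\|f-M^{\bz}f\|\le\beta_w(\G)\delta_w(f)$ for all $\bchi$, $\bz$ and $f$. In
particular $\kappa_w(\G)\le\beta_w(\G)$. If $\G$ is not complete, then
$$\tfrac14\lambda(\G)\le\beta_n(\G)\le(n-1)\lambda(\G),\qquad
\beta_n(\G)\le\beta_2(\G)\le\tbinom n2\lambda(\G).$$
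\end{lemma}
\begin{proof}
Given $f,\bx,\bz$, put $\psi(T)=(f-M^{\bz}f)(\bx_T,\bz_{-T})$. Then
$\delta_w(\psi)\le\delta_w(f)$, and $\psi$ vanishes on each complete set $A$
because $E_{-A}M=E_{-A}$. Hence $|\psi([n])|\le\beta_w(\G)\delta_w(f)$.
Admissible functions themselves show that the constant cannot be lowered. The
upper bounds now follow from Lemma~\ref{lem:proj}.

For the lower bound, let $g(A)=\sign(c_A)$ on complete sets and $g=-1$ on the
others. The function $\psi=(M^{\mathbf 0}g-g)/4$ is $n$-admissible by
Equation~\eqref{eq:four}, and $\psi([n])=(\lambda(\G)+1)/4$.
\end{proof}

The next lemma deletes one node at a time, as is usual in bounds on the number
of cliques \citep{moon65}. Its second part resembles the quasi-polynomial
inclusion--exclusion formulas of \cite{goaoc15}.

\begin{lemma}\label{lem:upper}
For every graph on $n$ nodes,
\begin{itemize}
\item[(i)] $\beta_2(\G)\le3^{n/2}-1$,
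\item[(ii)] $\beta_2(\G)\le n(3n)^{\log_2|\Cl(\G)|}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\psi$ be $2$-admissible. Let $v$ be a node with neighborhood $N$ and with
$r=n-1-|N|$ non-neighbors, and put $\psi'(T)=\psi(T\cup\{v\})-\psi(T)$ for
$v\notin T$. Removing a non-neighbor of $v$ from $T$ changes $\psi'(T)$ by at
most $1$. On subsets of $N$, the function $\psi'/2$ is admissible for the
induced graph $\G_N$. Since
$\psi([n])=\psi([n]\setminus\{v\})+\psi'([n]\setminus\{v\})$, we obtain
\begin{equation}\label{eq:rec}
\beta_2(\G)\le\beta_2(\G-v)+2\beta_2(\G_N)+r .
\end{equation}

We prove \textit{(i)} by induction. Complete graphs, including the graph with
no nodes, have $\beta_2=0$. If some node has $r\ge2$, then
Equation~\eqref{eq:rec} gives
$$\beta_2(\G)\le3^{(n-1)/2}+2\cdot3^{(n-1-r)/2}+r-3 .$$
The right side decreases along the integers $2\le r\le n-1$, because
$2(\sqrt3-1)>1$. At $r=2$ it equals $5\cdot3^{(n-3)/2}-1<3^{n/2}-1$.

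In the remaining case there are non-adjacent nodes $u,v$ that are adjacent to
all of $W=[n]\setminus\{u,v\}$. For $U=\emptyset,\{u\},\{v\}$, the function
$T\mapsto\psi(T\cup U)$ is admissible for $\G_W$. Therefore
$$\psi([n])\le\psi(W\cup\{u\})+\psi(W\cup\{v\})-\psi(W)+1
\le3\beta_2(\G_W)+1\le3^{n/2}-1 .$$

For \textit{(ii)}, let $b_t$ be the largest $\beta_2$ among graphs with at most
$n$ nodes and fewer than $2^{t+1}$ cliques, so $b_0=0$. Of two non-adjacent
nodes one, say $v$, lies in at most half of the cliques. The cliques through
$v$ correspond bijectively to those of $\G_N$, and $\G-v$ has no more cliques
than $\G$. Applying Equation~\eqref{eq:rec} until the remaining graph is
complete gives $b_t\le n(2b_{t-1}+n)$. Thus $b_t\le n(3n)^t$.
\end{proof}

\subsection{Sets of Configurations}\label{sec:sets}

A function on which M\"obius inversion fails badly may still be close to some
other element of $\F_\G$. To exclude all of $\F_\G$, we place many copies of the
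function at the points of a set $S\subseteq\bchi$, with signs that the model
cannot reproduce. Let $\F_\G|_S$ be the space of restrictions to $S$. The signs
come from a standard argument.

\begin{lemma}\label{lem:labels}
Let $S\neq\emptyset$ and $\dim\F_\G|_S\le\rho|S|$ with $\rho<1$. Put
$\eta(\rho)=\sqrt{\rho\ln(e/\rho)}$.
\begin{itemize}
\item[(i)] There is $\sigma:S\to\{-1,+1\}$ with $\max_S|\sigma-h|\ge1$ for all
$h\in\F_\G$.
\item[(ii)] There is $\sigma:S\to\{-1,+1\}$ that differs from $\sign(h)$ on at
least $(\frac12-\eta(\rho))|S|$ points, for all $h\in\F_\G$.
\end{itemize}
\end{lemma}
\begin{proof}
For \textit{(i)}, take $\nu\ne0$ orthogonal to $\F_\G|_S$ and
$\sigma=\sign(\nu)$. Then $\sum_S\nu(\sigma-h)=\sum_S|\nu|$.

For \textit{(ii)}, let $m=\dim\F_\G|_S$. Adding a small constant to $h$ removes
its zeros and preserves $\sign(h)$. By the bound of \cite{cover65}, the number
of sign patterns on $S$ is thus at most
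$$2\sum_{j<m}\binom{|S|-1}{j}\le(e|S|/m)^m\le\exp(\eta(\rho)^2|S|).$$
By Hoeffding's inequality, a uniformly random $\sigma$ fails the requirement
for a given pattern with probability at most $\exp(-2\eta(\rho)^2|S|)$. A union
bound finishes the proof.
\end{proof}

The copies must also interfere little with each other. Write
$\ag(\bx,\by)=\{i:x_i=y_i\}$. We say that $\by$ is \emph{active} for the
difference $\Delta_A^{\bz}\Delta_B^{\bz}f(\bx)$ if $y_i\in\{x_i,z_i\}$ for some
$i\in A$ and $y_j\in\{x_j,z_j\}$ for some $j\in B$.

\begin{lemma}\label{lem:sets}
Suppose that $\G$ is not complete and $0<\rho<1$. There are $\bchi$ and a
nonempty $S\subseteq\bchi$ such that
\begin{itemize}
\item[(i)] $\dim\F_\G|_S\le\rho|S|$,
\item[(ii)] $\ag(\by,\by')$ is complete for all distinct $\by,\by'\in S$,
\item[(iii)] for every separated pair $(A,B)$ and all $\bx,\bz$, at most
$2(|A|+|B|)-1$ points of $S$ are active.
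\end{itemize}
\end{lemma}

Before the proof we give an explicit set with a weaker bound in \textit{(iii)}.
It is the secret sharing scheme of \cite{ito89}.

\begin{example}\label{ex:replicated}\normalfont
Take an integer $q\ge|\Cl(\G)|/\rho$. For $u\in[q]^{\Cl(\G)}$, let the $i$th
predictor list the entries of $u$ at the cliques that miss $i$:
$$\mathcal X_i=[q]^{\{K\in\Cl(\G):\,i\notin K\}},\qquad y_i(u)=(u_K)_{K\not\ni i}.$$
Let $S$ be the set of all $\by(u)$. If $i$ and $j$ are not adjacent, every
clique misses one of them, so $(y_i,y_j)$ determines $u$. This proves
\textit{(ii)}, and it shows that at most $4|A||B|$ points are active. For a
clique $K$, the vector $\by_K(u)$ does not depend on $u_K$. Hence
$\dim\F_K|_S\le|S|/q$, which gives \textit{(i)}.
\end{example}

For the sharper bound we replace $[q]^{\Cl(\G)}$ by a finite group, and take
cosets as the values of the predictors, as in \cite{chan02}. We use the
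following theorem of \cite{otto12}; see also Sections~3 and~5 of \cite{otto18}.

\begin{quote}
For every finite set $\Sigma$ and every $L\ge2$ there is a finite group
$\Gamma$, generated by distinct nontrivial involutions indexed by $\Sigma$,
that has no coset cycle of length $2\le\ell\le L$. A coset cycle is a sequence
$(\gamma_t,\alpha_t)_{t\in\mathbb Z/\ell}$, with $\gamma_t\in\Gamma$ and
$\alpha_t\subseteq\Sigma$, such that for all $t$
$$\gamma_{t+1}\in\gamma_t\langle\alpha_t\rangle,\qquad
\gamma_t\langle\alpha_{t-1}\cap\alpha_t\rangle\cap
\gamma_{t+1}\langle\alpha_t\cap\alpha_{t+1}\rangle=\emptyset .$$
\end{quote}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
Take $q\ge|\Cl(\G)|/\rho$, $\Sigma=\Cl(\G)\times[q]$ and $L=2n$. For
$A\subseteq[n]$, let $\Sigma_A=\{(K,a):K\cap A\ne\emptyset\}$ and
$H_A=\langle\Sigma_A\rangle$. Let $\mathcal X_i$ be the set of left cosets of
$H_{\{i\}}$, and let $S$ consist of the points
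$\by(\gamma)=(\gamma H_{\{i\}})_{i\in[n]}$, for $\gamma\in\Gamma$.

For a separated pair $(A,B)$, form the bipartite multigraph on the left cosets
of $H_A$ and those of $H_B$ in which each $\gamma\in\Gamma$ is an edge joining
$\gamma H_A$ to $\gamma H_B$. No clique meets both $A$ and $B$, so
$\Sigma_A\cap\Sigma_B=\emptyset$. The edges of a cycle therefore form a coset
cycle, with $\alpha_t$ alternating between $\Sigma_A$ and $\Sigma_B$. Indeed,
the second condition reduces to $\gamma_t\ne\gamma_{t+1}$. So the multigraph
has no parallel edges and no cycle of length at most $2n$.

Taking $A$ and $B$ to be single nodes shows that any two non-adjacent
coordinates of $\by(\gamma)$ determine $\gamma$. This gives \textit{(ii)} and
$|S|=|\Gamma|$. If $\by(\gamma)$ is active, then $\gamma H_A$ is one of the
cosets $x_iH_A$, $z_iH_A$ with $i\in A$, and likewise for $B$. The active points
are thus edges on at most $2|A|+2|B|\le2n$ vertices. They form a forest, which
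proves \textit{(iii)}. Finally, for a clique $K$, the vector $\by_K(\gamma)$ is
constant on the left cosets of $\langle\{K\}\times[q]\rangle$, a subgroup with
more than $q$ elements. Hence $\dim\F_K|_S\le|S|/q$, and \textit{(i)} follows.
\end{proof}

\subsection{Stability of Markov Classifiers}\label{sec:main}

\begin{theorem}\label{th:every}
For every graph $\G$ that is not complete and every $2\le w\le n$,
$$\frac{\beta_w(\G)}{2w-1}\le\kappa_w(\G)\le\beta_w(\G).$$
In particular,
$$\frac{\lambda(\G)}{12}\le\kappa_2(\G)\le\binom n2\lambda(\G),\qquad
\frac{\lambda(\G)}{8n}\le\kappa_n(\G)\le n\lambda(\G).$$
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:beta}, only the first inequality needs proof. Take a
$w$-admissible $\psi$ with $\psi([n])=\beta_w(\G)$. Take $S$ from
Lemma~\ref{lem:sets} with $\rho=1/2$, and $\sigma$ from point \textit{(i)} of
Lemma~\ref{lem:labels}. Define
\begin{equation}\label{eq:f}
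f(\bx)=\sum_{\by\in S}\sigma(\by)\,\psi(\ag(\bx,\by)).
\end{equation}
Since $\psi$ vanishes on complete sets, point \textit{(ii)} of
Lemma~\ref{lem:sets} gives $f=\beta_w(\G)\sigma$ on $S$. Hence
$\dist(f,\F_\G)\ge\beta_w(\G)$.

Each summand is $\pm\psi$ composed with a coordinatewise map, so its defect is
at most $1$. Consider a difference with $|A|+|B|\le w$. If $\by$ is not active,
then at all four corners the set $\ag(\cdot,\by)$ misses $A$, or at all four it
misses $B$. In either case the four terms belonging to $\by$ cancel in pairs.
At most $2w-1$ points are active, so $\delta_w(f)\le2w-1$.
\end{proof}

For $k=\lfloor n/2\rfloor$, let $\Oc_n$ be the complete graph on $[n]$ with the
$k$ edges $\{2j-1,2j\}$ removed. Thus $\Oc_4$ is the four-cycle and $\Oc_6$ is
the octahedron. The removed edges are the only separated pairs, so
$\delta_n=\delta_2$ for this graph.

\begin{theorem}\label{th:worst}
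For all $2\le w\le n$,
$$\frac{3^{\lfloor n/2\rfloor}-1}{6}\le\kappa_w(\Oc_n)\le
\max_{\G}\kappa_w(\G)\le3^{n/2}-1,$$
where the maximum is over all graphs on $[n]$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemmas~\ref{lem:beta} and~\ref{lem:upper}. For the
lower bound, let $a$ and $b$ take the values $-1,1,3$ and $-1,1,1$,
respectively, at $0,1,2$. With $t_j=|T\cap\{2j-1,2j\}|$, define
\begin{equation}\label{eq:psi}
\psi(T)=\frac12\Big(\prod_{j=1}^ka(t_j)-\prod_{j=1}^kb(t_j)\Big).
\end{equation}
On a complete set every $t_j$ is at most $1$, so $\psi$ vanishes there. We have
$a(2)-2a(1)+a(0)=0$, $b(2)-2b(1)+b(0)=-2$ and $|b|=1$. Hence
$\delta_2(\psi)=1$, and $\beta_2(\Oc_n)\ge\psi([n])=(3^k-1)/2$. Now use
$\kappa_w(\Oc_n)=\kappa_2(\Oc_n)$ and Theorem~\ref{th:every}.
\end{proof}

\begin{remark}\normalfont
The order $3^{n/2}$ does not depend on Otto's theorem. With the set of
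Example~\ref{ex:replicated}, the same proofs give $w^2$ in place of $2w-1$ in
Theorem~\ref{th:every}, and $8$ in place of $6$ in Theorem~\ref{th:worst}. In
the latter case each predictor has at most $2^{(k+1)2^{k-1}}$ values.
\end{remark}

Among classes closed under deleting nodes, the graphs $\Oc_n$ are the only
source of exponential growth.

\begin{corollary}
Let $\mathcal H$ be a class of graphs closed under taking induced subgraphs. If
$\mathcal H$ contains every $\Oc_{2k}$, then the largest $\kappa_w$ among its
graphs on $n$ nodes is $\Theta(3^{n/2})$. Otherwise it is at most
$n^{O(\log n)}$.
\end{corollary}
\begin{proof}
In the first case $\mathcal H$ contains every $\Oc_n$, and
Theorem~\ref{th:worst} applies. For fixed $k$, graphs with no induced
$\Oc_{2k}$ have polynomially many cliques \citep{farber93}. The second case
thus follows from point \textit{(ii)} of Lemma~\ref{lem:upper}.
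\end{proof}

Under the global hypothesis, the factor $2n-1$ in Theorem~\ref{th:every} cannot
be replaced by $o(n/\log n)$. The following example shows this with the
recombination process analyzed by \cite{rabani98}.

\begin{example}\normalfont
Let $\G$ have no edges, as in naive Bayes. Then $\lambda(\G)=2n-1$, so
$\beta_n(\G)\ge(2n-1)/4$. We claim that $\kappa_n(\G)\le t$ for
$t=\lceil2\log_2n\rceil$.

Let $\delta_n(f)\le1$, and subtract a best approximation so that
$\|f\|=\dist(f,\F_\G)$. By linear programming duality there are probabilities
$\mu,\nu$ with equal one-dimensional marginals and
$\int f\,d\mu-\int f\,d\nu=2\|f\|$. A recombination step replaces a law by that
of $(\mathbf U_A,\mathbf V_{-A})$, where $\mathbf U,\mathbf V$ are independent
samples and $A$ is a uniformly random set. The vector
$(\mathbf V_A,\mathbf U_{-A})$ has the same law, so a step changes the mean of
$f$ by at most $1/2$.

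After $t$ steps, each coordinate is copied from an independently and uniformly
chosen one of $2^t$ independent samples. With probability at least
$1-\binom n22^{-t}\ge1/2$ these choices are distinct. On that event $\mu$ and
$\nu$ give the same product law. Hence $2\|f\|\le t+\|f\|$, as claimed.
\end{example}

\subsection{Application to Binary Predictors}\label{sec:binary}

Let $\bchi=\{-1,+1\}^n$, and write $\bx\by$ for the coordinatewise product. The
monomials $\prod_{i\in A}x_i$ with $A$ complete form an orthonormal basis of
$\F_\G$ for the uniform distribution. In place of $\psi$ we use a truncation of
$$\varphi(\bx)=\frac1d\sum_{A\text{ complete}}\ \prod_{i\in A}x_i,
\qquad d=\dim\F_\G .$$

\begin{theorem}\label{th:binary}
If $\G$ is not complete and its largest clique has $\omega$ nodes, then
$$\frac{\sqrt d}{96n}\Big(\frac{\omega}{2e\ln d}\Big)^{\omega/2}
\le\kappa_n(\G,\{-1,+1\}^n)\le n\sqrt d .$$
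\end{theorem}
\begin{proof}
The upper bound is in Lemma~\ref{lem:proj}. Put
$$s=1+\frac{2\ln d}{\omega},\qquad \theta=6\,\big(e(s-1)\big)^{\omega/2}d^{-1/2}.$$
The claimed lower bound is $1/(16n\theta)$. Equation~\eqref{eq:four} gives
$\kappa_n\ge1/4$, so we may assume $\theta<1$.

Since $d\ge2^\omega$, we have $s>2$. The hypercontractive inequality
\citep[Theorem~9.21]{odonnell2014} states that
$\|g\|_{L^s}\le(s-1)^{\omega/2}\|g\|_{L^2}$ for $s\ge2$ and $g$ of degree at
most $\omega$. As $\|\varphi\|_{L^2}=d^{-1/2}$, Markov's inequality shows that
the fraction of points with $|\varphi|>\theta$ is at most
$6^{-s}e^{-s\omega/2}\le1/(36d)$.

Say that $\by$ \emph{covers} $\bx$ if $|\varphi(\bx\by)|>\theta$. Every point
covers itself, because $\varphi(\mathbf 1)=1$. Draw $4d$ independent uniform
points. The probability that some $\bx$ is covered by at least $n$ draws is at
most $2^n\binom{4d}{n}(36d)^{-n}\le(2/9)^n$. The expected number of draws covered
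by another draw is at most $4d/9$, so this number exceeds $2d$ with probability
at most $2/9$. Fix an outcome in which neither event occurs, and let $S$ consist
of the draws covered by no other draw. They are distinct, and $|S|\ge2d$.

Take $\sigma$ from point \textit{(i)} of Lemma~\ref{lem:labels}, and set
$$f(\bx)=\sum_{\by\in S}\sigma(\by)\,\varphi(\bx\by)\,
\mathbf 1\{\by\text{ covers }\bx\}.$$
Then $f=\sigma$ on $S$, so $\dist(f,\F_\G)\ge1$. Each summand is within $\theta$
of $\F_\G$, so its defect is at most $4\theta$. At most $4n$ summands are
nonzero at some corner of a given difference. Hence
$\delta_n(f)\le16n\theta$.
\end{proof}

\begin{corollary}
For a uniformly random graph on $[n]$, with probability tending to $1$,
$$\kappa_n(\G,\{-1,+1\}^n)=d^{1/2+o(1)}=n^{(1/4+o(1))\log_2n}.$$
\end{corollary}
\begin{proof}
The expected number of complete sets of size $j$ is
$\binom nj2^{-\binom j2}$. With probability tending to $1$ we thus have
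$\omega\le3\log_2n$ and $\log_2d\le(\frac12+o(1))(\log_2n)^2$.

Let $J=\lfloor\log_2n-3\log_2\log_2n\rfloor$. By the Chernoff and union bounds,
with probability tending to $1$, every set of $j<J$ nodes has at least
$n2^{-j-1}$ common neighbors. Then $d\ge\prod_{j<J}(n2^{-j-1})/J!$, which gives
the matching lower bound on $\log_2d$. All factors other than $\sqrt d$ in
Theorem~\ref{th:binary} have logarithm $O(\log n\log\log n)$.
\end{proof}

\section{Classification Error}\label{sec:error}

A large distance from $\F_\G$ could be harmless if it left the decisions
unchanged, or occurred only at unlikely points. We now show that the same rates
govern the classification error, even when the whole joint distribution is
nearly Markov.

\begin{definition}
A generative classifier $\Pp$ is $\varepsilon$-Markov for $\G$ if
$\delta_n(\ln p(\cdot,c))\le\varepsilon$ for both classes $c$. The excess error
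of the model under $\Pp$ is
$$R_\G(\Pp)=\min_{h\in\F_\G}\Pp\big(\sign h(\bX)\ne C\big)
-\Pp\big(\sign f_{\Pp}(\bX)\ne C\big).$$
\end{definition}

Thus every conditional odds ratio that the graph requires to be $1$ lies in
$[e^{-\varepsilon},e^{\varepsilon}]$. The minimum covers all $\G$-Markov
classifiers, whether they are fitted generatively, discriminatively or by the
combined method of \cite{varando18}. Conditioning on $\bX$ gives
\begin{equation}\label{eq:regret}
R_\G(\Pp)=\min_{h\in\F_\G}\operatorname{E}\Big[\tanh\big(|f_{\Pp}(\bX)|/2\big)\,
\mathbf 1\{\sign h(\bX)\ne\sign f_{\Pp}(\bX)\}\Big].
\end{equation}

\subsection{Categorical Predictors}

\begin{theorem}\label{th:regret}
For $n\ge2$ and $\varepsilon>0$, let $R(n,\varepsilon)$ be the supremum of
$R_\G(\Pp)$ over all graphs on $[n]$, all $\bchi$ and all $\varepsilon$-Markov
$\Pp$. Then
$$\frac12\tanh\Big(\frac{3^{\lfloor n/2\rfloor}-1}{8}\,\varepsilon\Big)
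\le R(n,\varepsilon)\le\tanh\big(3^{n/2}\varepsilon\big).$$
In particular $R(n,\varepsilon)=\Theta(\min\{1,3^{n/2}\varepsilon\})$.
\end{theorem}
\begin{proof}
We have $\delta_n(f_{\Pp})\le2\varepsilon$, so Theorem~\ref{th:worst} gives
$h\in\F_\G$ with $\|f_{\Pp}-h\|\le2\cdot3^{n/2}\varepsilon$. Wherever the two
signs differ, $|f_{\Pp}|\le|f_{\Pp}-h|$. Equation~\eqref{eq:regret} gives the
upper bound.

For the lower bound take $\G=\Oc_n$, the set $S$ of
Example~\ref{ex:replicated}, and $\sigma$ from point \textit{(ii)} of
Lemma~\ref{lem:labels}. Define $f$ by Equations~\eqref{eq:f}
and~\eqref{eq:psi}. At most four points are active for any difference. As in
Theorem~\ref{th:every}, we get $\delta_n(f)\le4$, and
$f=\frac12(3^k-1)\sigma$ on $S$.

Let $g(\bx)$ count the edges $\{i,j\}$ of $\G$ for which the lists $x_i$ and
$x_j$ disagree at some clique that both contain as an index. Then $g\in\F_\G$,
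and $g=0$ on $S$. Conversely, suppose that $g(\bx)=0$. The nodes outside a
clique $K$ of $\Oc_n$ are pairwise adjacent, so their lists all have the same
entry $u_K$ at $K$. Hence $\bx=\by(u)\in S$.

For $\tau>0$, consider the density
$$p_\tau(\bx,c)\propto\exp\Big(-\tau g(\bx)+\frac{c\,\varepsilon}{4}f(\bx)\Big).$$
It is $\varepsilon$-Markov, and its discrimination function is
$\varepsilon f/2$. Since $|f|$ is constant on $S$, the law of $\bX$ tends to
the uniform distribution on $S$ as $\tau\to\infty$. By
Equation~\eqref{eq:regret},
$$R(n,\varepsilon)\ge\big(\tfrac12-\eta(\rho)\big)
\tanh\big((3^k-1)\varepsilon/8\big).$$
Finally let $\rho\to0$.
\end{proof}

\subsection{Binary Predictors}

With binary predictors, exponentially small violations can still separate
nearly perfect classification from guessing.

\begin{theorem}
Let $n=2k\ge40$ and $\bchi=\{-1,+1\}^n$. There is a generative classifier $\Pp$
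such that
\begin{itemize}
\item[(i)] $\Pp$ is $\varepsilon$-Markov for $\Oc_n$, with
$\varepsilon=21k\,3^{-k/40}$,
\item[(ii)] the decision $\sign(f_{\Pp})$ has error at most $2(4/e^2)^k$,
\item[(iii)] every $\Oc_n$-Markov classifier has error at least
$\frac12-e^{-\Omega(n)}$ under $\Pp$.
\end{itemize}
\end{theorem}
\begin{proof}
For $\Oc_n$ we have $d=3^k$ and
$\varphi(\bx)=\prod_{j=1}^k\frac13(1+x_{2j-1}+x_{2j})$. Let $\ell(\bx,\by)$ be
the number of pairs $\{2j-1,2j\}$ on which $\bx$ and $\by$ differ. This is a
metric, and $|\varphi(\bx\by)|=3^{-\ell(\bx,\by)}$. The number of points in a
ball of radius $k/20$ is
$$\sum_{j\le k/20}\binom kj3^j\le57^{k/20}\Big(1+\frac3{57}\Big)^k\le1.29^k .$$
As in the Gilbert--Varshamov bound, a maximal set $S$ with all mutual distances
greater than $k/20$ therefore has at least $(4/1.29)^k\ge3.1^k$ points. Take
$\sigma$ from point \textit{(ii)} of Lemma~\ref{lem:labels}, with
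$\rho=(30/31)^k$. Put $r=k/40-1/2\ge0$ and
$$f(\bx)=\sum_{\by\in S}\sigma(\by)\,\varphi(\bx\by)\,
\mathbf 1\{\ell(\bx,\by)\le r\},\qquad p(\bx,c)\propto\exp\big(3k\,c\,f(\bx)\big).$$

The corners of a difference are at mutual distance at most $1$. Since
$2r+1=k/20$, at most one summand is nonzero on them. That summand is within
$3^{-r}$ of $\F_{\Oc_n}$. Thus $\delta_n(f)\le4\cdot3^{-r}\le7\cdot3^{-k/40}$,
which proves \textit{(i)}.

We have $f=\sigma$ on $S$ and $|f|\le1/3$ elsewhere. Each pair
$(\by,\sigma(\by))$ with $\by\in S$ has weight $e^{3k}$, and all other pairs
together have weight at most $2\cdot4^ke^k$. The other pairs thus have
probability at most $2(4/e^2)^k$, which proves \textit{(ii)}. By the choice of
$\sigma$, every Markov classifier has error at least
$\frac12-\eta(\rho)-2(4/e^2)^k$, which is \textit{(iii)}.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conclusions}

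The description of Markov classifiers by second order differences has an
approximate form with constant $3^{n/2}$, and this constant can be improved by
a bounded factor at most. The same rate governs the excess classification
error. For an individual graph, the stability constant agrees up to polynomial
factors with the sum of the absolute values of its Kikuchi counting numbers.
Applied to a log density, Theorems~\ref{th:every}--\ref{th:binary} are also
statements about the stability of the Hammersley--Clifford theorem.

We leave two questions open. For binary predictors we have shown that the
worst case is exponential in $n$, but we have not found the base. For an
individual graph, the pairwise constant is known within a factor $3$, while the
global constant is known only within a factor $2n-1$.

\end{document}
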